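# Asymptotically Sharp Thresholds for All I.I.D. Examples to Be Support Vectors Under Almost Orthogonal Kernels

Claude

*Autonomous unpublished manuscript*

**Abstract**—Ikeda proved that every example is a support vector of the homogeneous ν-support vector machine (ν-SVM) when the normalized feature vectors are close enough to orthogonal. For $N$ arbitrary examples, such a guarantee requires a bound below $1/(2N-3)$ on the kernel values. We determine how much larger the bound may be for i.i.d. examples as $N\to\infty$, in the worst case over kernels and distributions. Let $h^2$ bound the mean square of $\mathbb E[y|x]$, and put $M=\max\{Nh^2,2\ln N\}$. With hard margins, the threshold is $1/\sqrt{NM}$ if the bound is known only on the sample. It is $4/M$ if a random pair of inputs violates the bound with a sufficiently small, at least superpolynomially small, probability. Both constants are optimal for every $h$. For a bound $o(N^{-2/3})$ violated with probability $o(N^{-3})$, we also give a criterion for each individual distribution.

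**Index Terms**—Asymptotic properties, coherence, kernel method, ν-SVM, support vector proliferation.

## I. INTRODUCTION

A support vector machine (SVM) separates feature vectors by a hyperplane of maximum margin, and its kernel function decides which examples enter the solution. Ikeda [1] studied this dependence for the ν-SVM [2] with normalized feature vectors. His Theorem 1 says that every example is a support vector if the kernel is sufficiently small on all pairs of examples.

The same phenomenon is now called support vector proliferation. In [3], the bound $1/(3N)$ on the kernel values was shown to suffice for $N$ examples, and the coherence estimate of [4] can be used to reach $1/(2N-3)$. For random examples, sufficient conditions were obtained for Gaussian features in [5] and for independent sub-Gaussian features in [6]. For isotropic Gaussian features, [7] located the transition at dimension $2N\ln N$. Kernels were treated in [8] under assumptions on their eigenfunctions and on a residual Gram matrix. These probabilistic results, however, need a model of the features.

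The purpose of this paper is to find what follows from small kernel values when nothing else is assumed about the kernel. The thresholds for hard margins are listed below, with $M=\max\{Nh^2,2\ln N\}$. The value $h=1$ allows any label distribution, and $h=0$ means purely random labels.

| Assumption | Threshold | $h=1$ | $h=0$ |
|---|---|---|---|
| Arbitrary examples (essentially known) | $1/(2N-3)$ | same | same |
| I.i.d.; bound holds on the sample (Theorem 6) | $1/\sqrt{NM}$ | $1/N$ | $1/\sqrt{2N\ln N}$ |
| I.i.d.; bound fails as rarely as in (8) (Theorem 3) | $4/M$ | $4/N$ | $2/\ln N$ |

The last two rows are asymptotic, and Theorem 8 shows that neither can be raised by any constant factor. Theorem 9 describes the solution for an individual distribution, in a range that extends beyond the worst-case threshold.

The main step toward Theorem 3 shows that small kernel values force the Gram matrix to be a low-rank matrix plus nearly the identity. Such decompositions were obtained in [9] from hypercontractivity and spectral assumptions. We use instead an anisotropic form of Sidelnikov's moment inequality [10]. Our matrix norm estimates follow the decoupling method of [11], [12]; see [13] for its use on kernel matrices. The leave-one-out criterion is from [6]. Separating signal from label noise and comparing the signal with a population ridge solution follow [8].

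Section II fixes the notation, and Section III gives the results. They are applied to two kernels in Section IV, and Section V concludes the paper.

## II. THE NU SVMs

### A. Formulation

Let $K$ be a jointly measurable positive semidefinite kernel with $K(x,x)=1$, and let $\phi$ be its feature map. The feature space is the closed span of the feature vectors. Given examples $(x_i,y_i)$ with $y_i=\pm1$, put $G_{ij}=K(x_i,x_j)$ and $Q_{ij}=y_iy_jG_{ij}$. The dual problem of the homogeneous ν-SVM is

$$\min_\alpha\ \alpha^TQ\alpha\quad\text{subject to}\quad 0\le\alpha_i\le C,\quad \sum_i\alpha_i=1,\tag{1}$$

where $C\ge1/N$. Margins are hard when $C\ge1$. Example $i$ is a support vector if $\alpha_i>0$.

If $\alpha_j=0$ at a solution, we can move weight from any support vector $i$ to $j$, so $(Q\alpha)_i\le(Q\alpha)_j$. Averaging with weights $\alpha_i$ gives

$$\alpha^TQ\alpha\le(Q\alpha)_j.\tag{2}$$

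### B. Leave-One-Out Outputs

Let $G_{-i}$ be $G$ without row and column $i$. Put $k_i=(G_{ji})_{j\ne i}$ and $s=\max_i\|k_i\|$. When $G$ is nonsingular, define

$$u_i=G_{-i}^{-1}k_i,\qquad \ell_i=u_i^Ty.$$

We regard $k_i$ and $u_i$ as vectors in $\mathbb R^N$ whose $i$th entry is zero. Block inversion gives

$$(G^{-1}v)_i=\frac{v_i-u_i^Tv}{1-k_i^Tu_i},\qquad 0<1-k_i^Tu_i\le1.\tag{3}$$

The hard-margin solution is positive exactly when $Q^{-1}\mathbf 1$ is, and the two are then proportional. Hence, as in [6, Lemma 1],

$$\text{all examples are support vectors}\iff y_i\ell_i<1\text{ for all }i.\tag{4}$$

### C. Random Examples

Except in Subsection III-A, the examples are i.i.d. The kernel and the distribution may depend on $N$. We write $X,X'$ for independent inputs and put

$$\eta(x)=\mathbb E[y|x],\qquad L=\ln N,\qquad M=\max\{Nh^2,2L\},$$

where $h\in[0,1]$ is any number with $\mathbb E\,\eta(X)^2\le h^2$. A function such as $\eta$ also denotes the vector of its values on the sample. "With high probability" (w.h.p.) means with probability tending to one. A probability is *negligible* if it is $O(N^{-a})$ for every $a$.

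Given the inputs, Hoeffding's inequality yields

$$\Pr\{|u^T(y-\eta)|\ge t\}\le2e^{-t^2/(2\|u\|^2)}.\tag{5}$$

Let $Z$ be a sum of independent positive semidefinite $n\times n$ matrices, each of norm at most $B$, with $\|\mathbb EZ\|\le\mu$. The matrix Chernoff inequality [14, Th. 5.1.1] gives

$$\Pr\{\|Z\|\ge t\}\le n(e\mu/t)^{t/B},\qquad \mathbb E\|Z\|\le2\mu+B\ln n.\tag{6}$$

Finally, let $H$ be symmetric with zero diagonal, and split its indices into $S_1,S_2$ by fair coins. Each pair is separated with probability $1/2$, so Jensen's inequality gives

$$\|H\|\le2\,\mathbb E\|H_{S_1S_2}\|.\tag{7}$$

## III. ASYMPTOTIC PROPERTIES OF ν-SVM SOLUTIONS

We first record the limit of deterministic arguments. We then reduce the problem to one property of $G$ and establish that property under each of our two assumptions. Throughout, $\delta\in(0,1)$ is fixed, while $\varepsilon>0$ may depend on $N$.

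### A. Examples Are Arbitrary

**Proposition 1:** Let $N\ge3$ and $|G_{ij}|\le\varepsilon$ for $i\ne j$. If $\varepsilon<1/(2N-3)$, all examples are support vectors for every $C$. This can fail at equality.

*Proof:* Suppose there are $m<N$ support vectors. Then (2) gives

$$\varepsilon\ge(1+\varepsilon)\|\alpha\|^2-\varepsilon\ge(1+\varepsilon)/m-\varepsilon,$$

so $\varepsilon\ge1/(2m-1)\ge1/(2N-3)$.

At equality, take positive labels and $N-1$ unit vectors with mutual inner products $-\varepsilon$. Their mean $w$ has squared norm $\varepsilon$. Add the vector $w+\sqrt{1-\varepsilon}\,e$, where $e$ is a new orthogonal unit vector. It has inner product $\varepsilon$ with each of the others. The point of the convex hull nearest the origin is still $w$, and the last example has weight zero. ∎

For hard margins, the sufficiency also follows from (4) and the exact recovery condition of [4].

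### B. A Property of the Gram Matrix

We call $G$ *$b$-regular* if $G\succeq I/2$ and, for every $i$ and every $a\in\mathbb R^N$ with $a_i=0$,

$$a^TGa\le|(Ga)_i|\quad\text{implies}\quad\|a\|^2\le b.$$

**Lemma 2:**

(a) If $G$ is $b$-regular, there are at least $\min\{N,1/b\}$ support vectors for every labeling and every $C$.

(b) Fix $\gamma\in(0,1)$. The probability that $G$ is $(1-\gamma)/M$-regular and some example is not a hard-margin support vector tends to zero.

*Proof:* If $\alpha_j=0$, then (2) lets us apply regularity to $a=(y_i\alpha_i)_i$. Thus $\|\alpha\|^2\le b$, and (a) follows from $\sum_i\alpha_i=1$.

For (b), the vector $a=u_i$ satisfies $a^TGa=(Ga)_i$, so $\|u_i\|^2\le(1-\gamma)/M$. The variable $\|\eta\|^2$ has mean and variance at most $M$, and hence is at most $(1+\gamma)M$ w.h.p. Fix inputs with these properties and put $g_i=u_i^T\eta$. Then $|g_i|\le\sqrt{1-\gamma^2}$, and (3) gives

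$$\|g\|\le\|\eta\|+\|G^{-1}\eta\|\le3\|\eta\|.$$

Choose $\tau>0$ with $\sqrt{1-\gamma^2}+\tau<1$ and $(1-\tau)^2>1-\gamma$. At most $18M/\tau^2$ indices have $|g_i|>\tau$. Apply (5) with $t=\tau$ to these and with $t=1-\tau$ to the others. The probability that some $|\ell_i|\ge1$ is at most

$$\frac{36M}{\tau^2}e^{-\tau^2M/2}+2N\exp\Big(-\frac{(1-\tau)^2M}{2(1-\gamma)}\Big).$$

This tends to zero because $M\ge2L$, and (4) completes the proof. ∎

### C. Almost All Pairs of Inputs Are Almost Orthogonal

Put $p=\Pr\{|K(X,X')|>\varepsilon\}$. In this subsection we assume

$$\frac{\ln(1/p)}{(1+N\varepsilon)\ln N}\to\infty,\tag{8}$$

where $p=0$ is allowed. When $\varepsilon=O(1/N)$, this just says that $p$ is negligible.

**Theorem 3:** Assume (8) and $\varepsilon=O(1/\ln N)$. Then the following hold w.h.p.

(a) Simultaneously for all labelings and all $C$, there are at least $\min\{N,(4-\delta)/\varepsilon\}$ support vectors.

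(b) All examples are hard-margin support vectors, provided that

$$\varepsilon\le\frac{4-\delta}{\max\{Nh^2,\,2\ln N\}}.$$

We use two lemmas, which do not require (8) and are proven in Appendix I.

**Lemma 4:** For $w$ in the feature space and $t>\sqrt\varepsilon\|w\|$,

$$\Pr\{\langle\phi(X),w\rangle>t\}\le\|w\|\sqrt{\frac{p}{t^2-\varepsilon\|w\|^2}}.$$

Define the operator $\Sigma\succeq0$ by $\langle v,\Sigma v\rangle=\mathbb E\langle\phi(X),v\rangle^2$. Its trace is at most one by Bessel's inequality. Given an integer $m\ge2$, let $V$ be the span of $m$ leading eigenvectors, or the range of $\Sigma$ if its rank is smaller. Let $\psi(x)$ be the projection of $\phi(x)$ onto $V$, and let $\Sigma'$ be the part of $\Sigma$ on $V^\perp$.

**Lemma 5:** For each $\tau\in(0,1/2)$ there is $\varepsilon_0>0$, depending only on $\tau$, such that $\varepsilon\le\varepsilon_0$ and $p\le\varepsilon^{4m}$ imply

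$$\Pr\{\|\psi(X)\|^2>(1+\tau)\varepsilon\}\le\varepsilon^m,\tag{9}$$

$$\operatorname{tr}(\Sigma-\Sigma')\le2\varepsilon,\qquad\|\Sigma'\|\le\frac{2\varepsilon}m,\qquad\operatorname{tr}\Sigma'^2\le\frac{11\varepsilon^2}m.\tag{10}$$

*Proof of Theorem 3:* Replacing $\varepsilon$ by $\max\{\varepsilon,1/N\}$, we may assume $\varepsilon\ge1/N$. By (8), we can choose $m$ with $m/(N\varepsilon)\to\infty$ and $p\le N^{-6m}$. Lemma 5 then applies. Since $N\varepsilon\ln(1/\varepsilon)\ge L$ for $1/N\le\varepsilon\le1/e$, the bound $\varepsilon^m$ is negligible.

We study the residual kernel

$$K'(x,x')=K(x,x')-\langle\psi(x),\psi(x')\rangle.$$

It satisfies $\mathbb EK'(x,X)^2=\langle\phi(x),\Sigma'\phi(x)\rangle$. Let $A$ be the set of $x$ where this exceeds $15\varepsilon^2/m$.

Suppose $\Pr(A)\ge N^{-m}$. Two independent inputs conditioned on $A$ violate the kernel bound with probability at most $pN^{2m}\le\varepsilon^{4m}$. Lemma 5 therefore also applies to the conditional distribution, with operators $\Sigma_A$ and $\Sigma_A'$. It gives

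$$\frac{15\varepsilon^2}m<\operatorname{tr}(\Sigma'\Sigma_A)\le\|\Sigma'\|\operatorname{tr}(\Sigma_A-\Sigma_A')+\sqrt{\operatorname{tr}\Sigma'^2\operatorname{tr}\Sigma_A'^2}\le\frac{15\varepsilon^2}m,$$

a contradiction. Hence $\Pr(A)$ is negligible.

Let $H$ be the Gram matrix of $K'$ with its diagonal set to zero. By (9), its entries are at most $3\varepsilon$ in magnitude outside a negligible event. Fix $\tau\in(0,1/2)$ and condition on $x_i\notin A$. By the scalar case of (6),

$$\Pr\Big\{\sum_jH_{ij}^2\,1\{|H_{ij}|\le3\varepsilon\}\ge\tau\varepsilon\Big\}\le\Big(\frac{15eN\varepsilon}{\tau m}\Big)^{\tau/(9\varepsilon)}.$$

This is negligible because $\varepsilon=O(1/L)$. Thus, outside a negligible event,

$$\text{every row of }H\text{ has squared norm at most }\tau\varepsilon.\tag{11}$$

We next bound $\|H\|$. Split the indices as in (7), and condition on the split and on the inputs in $S_1$. The columns of $H_{S_1S_2}$ are then independent. Each has a second-moment matrix of norm at most $\|\Sigma'\|(1+\|H_{S_1S_1}\|)$. Discard the columns whose squared norm exceeds $\tau\varepsilon$. By (11) and $\|H\|\le N$, this changes the expected squared norm by $o(1)$. Then (6) and (7) yield

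$$(\mathbb E\|H\|)^2\le8N\|\Sigma'\|(1+\mathbb E\|H\|)+4\tau\varepsilon L+o(1).$$

Here $N\|\Sigma'\|\to0$ and $\tau$ is arbitrary, so $\mathbb E\|H\|\to0$.

The diagonal entries of $K'$ on the sample tend uniformly to one by (9). Consequently, w.h.p., every $a\in\mathbb R^N$ satisfies

$$a^TGa\ge t^2+(1-\tau)\|a\|^2,\qquad t=\Big\|\sum_ja_j\psi(x_j)\Big\|.$$

If $a_i=0$, then (9) and (11) also give

$$|(Ga)_i|\le\sqrt{(1+\tau)\varepsilon}\;t+\sqrt{\tau\varepsilon}\,\|a\|.$$

Therefore $a^TGa\le|(Ga)_i|$ implies

$$(1-\tau)\|a\|^2-\sqrt{\tau\varepsilon}\,\|a\|\le\sqrt{(1+\tau)\varepsilon}\;t-t^2\le\frac{(1+\tau)\varepsilon}4.$$

For small $\tau$, this shows that $G$ is $\varepsilon/(4-\delta/2)$-regular. Both claims follow from Lemma 2. ∎

### D. Only the Given Examples Are Almost Orthogonal

We now drop (8), so that the hypothesis on the kernel can be checked from the sample, as in [1].

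**Theorem 6:** The probability that

$$\max_{i\ne j}|G_{ij}|\le\frac{1-\delta}{\max\{Nh,\ \sqrt{2N\ln N}\}}\tag{12}$$

and some example is not a hard-margin support vector tends to zero. More generally, for any sequence $\varepsilon=o(1/L)$, we may replace (12) by

$$\max_{i\ne j}|G_{ij}|\le\varepsilon,\qquad s^2\le(1-\delta)/M.\tag{13}$$

With $h=1$, the conclusion holds simultaneously for all labelings and all $C$.

The proof needs the following auxiliary estimate, which is proven in Appendix II.

**Lemma 7:** Let $\varepsilon=o(1/L)$, and let $\Omega$ be the event that $\max_{i\ne j}|G_{ij}|\le\varepsilon$ and $s^2\le1/L$. For every $\tau>0$,

$$\Pr\{\Omega,\ \lambda_{\min}(G)<1-\tau\}\to0.$$

*Proof of Theorem 6:* Condition (12) implies (13) with $\varepsilon=(NM)^{-1/2}$, and (13) implies $\Omega$. We may therefore assume $G\succeq(1-\tau)I$. If $a_i=0$ and $a^TGa\le|(Ga)_i|$, then $(1-\tau)\|a\|^2\le s\|a\|$. For small $\tau$, it follows that $G$ is $(1-\delta/2)/M$-regular. Apply Lemma 2, noting that $M=N$ when $h=1$. ∎

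### E. Both Thresholds Are Optimal

**Theorem 8:** Let $h\in[0,1]$ depend arbitrarily on $N$. For each of the following conditions, there are kernels and distributions that satisfy it, have $\mathbb E\eta^2\le h^2$, and w.h.p. leave some example outside the set of hard-margin support vectors:

(a) $|K(X,X')|\le(4+\delta)/M$ almost surely;

(b) $\max_{i\ne j}|G_{ij}|\le(1+\delta)/\sqrt{NM}$ w.h.p.

The constructions are given in Appendix III.

### F. The Distribution Is Given

A particular distribution may keep all its support vectors far beyond the worst-case threshold. Let $w$ minimize

$$\|w\|^2+(N-1)\,\mathbb E\big(y-\langle w,\phi(x)\rangle\big)^2,$$

and put $f(x)=\langle w,\phi(x)\rangle$.

**Theorem 9:** Assume

$$N\varepsilon^2L\to0,\qquad N^2\varepsilon^3h^2\to0,\qquad N^2(1+Nh^2)p\to0.\tag{14}$$

These conditions hold for every label distribution if $\varepsilon=o(N^{-2/3})$ and $p=o(N^{-3})$. Then $\max_i|\ell_i-f(x_i)|\to0$ in probability, and the following hold w.h.p. for hard margins.

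(a) If $\max_iy_if(x_i)\le1-\delta$, all examples are support vectors, and $\alpha_i\propto(1+o(1))(1-y_if(x_i))$ uniformly in $i$.

(b) If $\max_iy_if(x_i)\ge1+\delta$, some example is not a support vector.

(c) If $N\varepsilon h^2\le4-\delta$, all examples are support vectors.

*Proof:* Put $n=N-1$ and $r=\eta-f$. The optimality of $w$ gives

$$f(x)=n\,\mathbb E[K(x,X)r(X)],\qquad\|w\|^2=n\,\mathbb E[rf]\le Nh^2/4.$$

Hence $\mathbb Er^2\le h^2$ and $|r|\le R:=1+h\sqrt N$.

W.h.p. all off-diagonal entries of $G$ are at most $\varepsilon$ in magnitude. Then $s^2=o(1/L)$, and Lemma 7 gives $G\succeq I/2$ and $\|u_i\|\le2s$ w.h.p. By (5), $\max_i|\ell_i-u_i^T\eta|\to0$ in probability.

Put $\zeta_i=k_i^Tr-f(x_i)$. Write $K=K_1+K_2$ with $K_1=K\,1\{|K|\le\varepsilon\}$. W.h.p. we have $\zeta=\zeta'-\zeta''$, where

$$\zeta_i'=\sum_{j\ne i}K_1(x_i,x_j)r(x_j)-n\,\mathbb E_X[K_1(x_i,X)r(X)],\qquad\zeta_i''=n\,\mathbb E_X[K_2(x_i,X)r(X)].$$

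The second vector satisfies $\mathbb E\|\zeta''\|_1\le N^2pR\to0$. Given $x_i$, the variable $\zeta_i'$ is a sum of independent centered terms bounded by $2\varepsilon R$. Its variance is at most $N\varepsilon^2h^2$, which is $o(N^{-1/3})$ by (14). Bernstein's and Markov's inequalities give

$$\|\zeta\|_\infty=o_P(1),\qquad\|\zeta\|=O_P(1+N\varepsilon h).$$

On the indices $j\ne i$, define $\xi^{(i)}=G_{-i}r-\eta$. Its entries are $\zeta_j-G_{ji}r(x_i)$. Then

$$u_i^T\eta=f(x_i)+\zeta_i-\langle\phi(x_i),v_i\rangle,\qquad v_i=\sum_{j\ne i}(G_{-i}^{-1}\xi^{(i)})_j\,\phi(x_j),$$

where we set $v_i=0$ if $G_{-i}$ is singular. W.h.p., $\|v_i\|\le\sqrt2\,(\|\zeta\|+\varepsilon R\sqrt N)$ for all $i$.

By (14), there is therefore a deterministic sequence $B$ such that $\max_i\|v_i\|\le B$ w.h.p., $\varepsilon B^2\to0$, and $NB\sqrt p\to0$. Since $v_i$ does not depend on $x_i$, Lemma 4 gives, for each fixed $t>0$,

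$$\Pr\{|\langle\phi(x_i),v_i\rangle|>t,\ \|v_i\|\le B\}=O(B\sqrt p)=o(1/N).$$

This proves the uniform approximation. Parts (a) and (b) follow from (3), (4), and $k_i^Tu_i\le2s^2\to0$.

In (c), we have $\varepsilon\|w\|^2\le1-\delta/4$. Lemma 4 shows that $f(X)^2>1-\delta/8$ has probability $O(h\sqrt{Np})=o(1/N)$. Thus (a) applies with a smaller $\delta$. ∎

For example, if $\mathbb E[y\phi(x)]=0$, then $f=0$. In that case all weights are $(1+o(1))/N$, as for the center of gravity, throughout the range (14).

## IV. EXAMPLES: GAUSSIAN AND LINEAR KERNELS

*Case 1: Gaussian Kernel.* Let the inputs be uniform on the unit sphere in $\mathbb R^D$, and let $K(x,x')=\exp(-\|x-x'\|^2/2\sigma^2)$. Since $\Pr\{\langle X,X'\rangle>t\}\le e^{-Dt^2/2}$, the bound $\varepsilon=e^{\tau-1/\sigma^2}$ has $p\le e^{-D\tau^2\sigma^4/2}$. Also, decreasing $\sigma$ decreases the kernel. Theorem 3 with a small fixed $\tau$ thus shows that all examples are hard-margin support vectors w.h.p. if

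$$\sigma^{-2}\ge\ln\frac M{4-\delta},\qquad\frac{DM}{NL\ln^2M}\to\infty.$$

For random labels in such dimensions, $\sigma^{-2}\ge\ln\ln N$ suffices. Proposition 1 would require $\sigma^{-2}\ge(1-o(1))\ln N$.

*Case 2: Linear Kernel.* Let the inputs be centered Gaussian with covariance $\Lambda$ of trace one, and let $h=0$. Put $d_2=1/\operatorname{tr}\Lambda^2$ and $d_\infty=1/\|\Lambda\|$, and assume

$$d_2\ge(2+\delta)NL,\qquad d_\infty/(\sqrt NL)\to\infty.$$

The weighted chi-square bounds of [15, Lemma 1] give, w.h.p. for all $i$,

$$\|x_i\|=1+o(1),\qquad x_i^T\Lambda x_i\le\big(d_2^{-1/2}+2\sqrt L/d_\infty\big)^2.$$

Given $x_i$, the entries of $k_i$ are independent Gaussians with variance $x_i^T\Lambda x_i$. Hence (13) holds w.h.p. with a smaller $\delta$. The proof of Theorem 6 tolerates a diagonal $1+o(1)$: apply Lemma 7 to the normalized kernel, and replace $1$ by $G_{ii}$ in (3). So all examples are hard-margin support vectors w.h.p.

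This recovers the sharp sufficient constant $2$ of [7] without isotropy. For these labels and features, it also relaxes the condition $d_\infty\gtrsim N\ln N$ of [6].

## V. CONCLUSION

We determined, for i.i.d. examples and every value of $h$, how small the kernel values must be to guarantee that all examples are hard-margin support vectors. The threshold is $1/\sqrt{NM}$ for a bound on the sample and $4/M$ under (8). The results are asymptotic and concern homogeneous hyperplanes. Theorem 9(c) weakens (8) in part of the range, but the weakest sufficient condition on $p$ in general remains open. We also do not know whether the exponent $2/3$ in Theorem 9 is optimal.

## APPENDIX I
## PROOFS OF LEMMAS 4 AND 5

For Lemma 4, suppose that $A=\{x:\langle\phi(x),w\rangle>t\}$ has positive probability. Average the feature vectors of $n$ independent inputs conditioned on $A$. The average has inner product at least $t$ with $w$, and its expected squared norm is at most $1/n+\varepsilon+p/\Pr(A)^2$. Letting $n\to\infty$ gives

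$$t^2\le\|w\|^2\big(\varepsilon+p/\Pr(A)^2\big),$$

which is the claim.

For Lemma 5, choose $\rho\in(0,1)$ with $(1+\rho)/(1-\rho)^2\le1+\tau$. The unit sphere of $V$ has a $\rho$-net of at most $(3/\rho)^m$ points. For each $x$, some net point has inner product at least $(1-\rho)\|\psi(x)\|$ with $\phi(x)$. Lemma 4 with $t^2=(1+\rho)\varepsilon$ bounds the probability in (9) by

$$(3/\rho)^m\sqrt{p/(\rho\varepsilon)}.$$

This is at most $\varepsilon^m$ when $\varepsilon\le\rho^3/9$. It follows that $\operatorname{tr}(\Sigma-\Sigma')=\mathbb E\|\psi\|^2\le2\varepsilon$, and hence $\|\Sigma'\|\le2\varepsilon/m$.

Put $z=\operatorname{tr}\Sigma'^2$. Let $g,g'$ be centered Gaussian vectors with covariance $\Sigma'$, independent of each other and of $X$. The kernel $\langle\cdot,\cdot\rangle^{2m}$ is positive semidefinite. Applying the Cauchy–Schwarz inequality to averages of independent copies in its feature space, and passing to the limit, we get

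$$\big(\mathbb E\langle\phi(X),g\rangle^{2m}\big)^2\le\mathbb EK(X,X')^{2m}\cdot\mathbb E\langle g,g'\rangle^{2m}.\tag{15}$$

Jensen's inequality gives

$$\mathbb E\langle\phi(X),g\rangle^{2m}=(2m-1)!!\ \mathbb E\langle\phi(X),\Sigma'\phi(X)\rangle^m\ge(2m-1)!!\,z^m.$$

For $Y=\langle g,\Sigma'g\rangle$, Gaussian integration by parts gives $\mathbb EY^{j+1}\le(z+2j\|\Sigma'\|^2)\,\mathbb EY^j$. Therefore

$$\mathbb E\langle g,g'\rangle^{2m}=(2m-1)!!\ \mathbb EY^m\le(2m-1)!!\,(z+8\varepsilon^2/m)^m.$$

Substitute these into (15), together with $\mathbb EK^{2m}\le2\varepsilon^{2m}$ and $(2m-1)!!\ge(m/e)^m$. We obtain

$$\frac{z^2}{z+8\varepsilon^2/m}\le\frac{2e\varepsilon^2}m.$$

If $z\ge8\varepsilon^2/m$, the left side is at least $z/2$, so $z\le4e\varepsilon^2/m<11\varepsilon^2/m$. Otherwise (10) already holds. ∎

## APPENDIX II
## PROOF OF LEMMA 7

We choose constants $0<q\le\theta\le1/2$ later, with $1/q$ an integer. Draw a pool of $n=N/q$ independent inputs and give them independent uniform marks $U_j\in[0,1]$. The $N$ smallest marks define the sample. W.h.p. it contains $S_-=\{j:U_j\le q/2\}$ and is contained in $S_+=\{j:U_j\le2q\}$. We condition on the inputs in the pool; all estimates below are uniform in them.

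*Step 1: Removing exceptional inputs.* Take a maximal matching of pairs with $|K(x_i,x_j)|>\varepsilon$. If it has more than $\sqrt L$ pairs, then $S_-$ contains one of them w.h.p., and $\Omega$ has probability $o(1)$.

Otherwise, remove its endpoints. No violating pair remains. On $\Omega$, the removed rows and columns of $G-I$ have total squared Frobenius norm at most $4/\sqrt L$.

Call a remaining index $i$ heavy if the sum of $K(x_i,x_j)^2$ over the remaining $j\ne i$ exceeds $4/(qL)$. By the scalar Chernoff lower bound, the part of this sum over $S_-$ is at most $1/L$ with probability at most $e^{-1/(4L\varepsilon^2)}$, which is negligible. Thus, apart from an event of probability $o(1)$, the sample has no heavy index on $\Omega$.

Let $J$ consist of the remaining indices that are not heavy, and let $I+T$ be their Gram matrix. It suffices to bound from below the restriction of $T$ to $S_+\cap J$. We know that

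$$T\succeq-I,\qquad|T_{ij}|\le\varepsilon,\qquad(T^2)_{jj}\le4/(qL).$$

*Step 2: Removing large eigenvalues.* Let $P$ be the spectral part of $T$ with eigenvalues above $\theta/q$. Then

$$0\preceq P\preceq I+T,\qquad P\preceq(q/\theta)T^2,\qquad P^2+(T-P)^2=T^2.$$

In particular, $|P_{ij}|\le\kappa:=4/(\theta L)$. Let $H$ be $T-P$ with its diagonal set to zero, and denote its columns by $H_j$. For large $N$,

$$T\succeq H-\kappa I,\qquad\|H\|\le2\theta/q,\qquad\|H_j\|^2\le4/(qL).\tag{16}$$

Put $S_1=\{j\in J:U_j\le q\}$ and $S_2=\{j\in J:q<U_j\le2q\}$. For fixed $j$, let $B\subseteq J$ index the $\lfloor1/\varepsilon\rfloor$ largest values of $|P_{ij}|$, or all of them if there are fewer. Then

$$\sum_{i\in B}P_{ij}^2\le\|P_{BB}\|P_{jj}\le\|(I+T)_{BB}\|\,\kappa\le2\kappa.$$

Outside $B$, we therefore have $P_{ij}^2\le2\kappa/\lfloor1/\varepsilon\rfloor=o(L^{-2})$.

The sum $\sum_{i\in S_1}(T_{ij}^2+P_{ij}^21\{i\notin B\})$ has mean at most $8/L$ and terms $o(L^{-2})$. By (6), it exceeds $24/L$ with negligible probability. Again by (6),

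$$\Pr\Big\{\sum_{i\in S_1\cap B}P_{ij}^2\ge1/L\Big\}\le(8eq/\theta)^{\theta^2L/16}\le N^{-2},$$

provided that $q$ is small enough in terms of $\theta$. Hence, w.h.p.,

$$\max_j\sum_{i\in S_1}H_{ij}^2\le50/L.\tag{17}$$

*Step 3: Bounding the remainder.* Apply (6) to $\sum_{i\in S_1}qH_iH_i^T$. By (16),

$$\Pr\{q\|(H^2)_{S_1S_1}\|\ge t_1\}\le n(4e\theta^2/t_1)^{t_1L/4}.\tag{18}$$

Given $S_1$, the other indices enter $S_2$ independently with probability at most $2q$. If (17) holds and the event in (18) does not, then (6) gives

$$\Pr\{\|H_{S_1S_2}\|^2\ge t_2\mid S_1\}\le n(2et_1/t_2)^{t_2L/50}.\tag{19}$$

Given $t_2>0$, choose $t_1$ and then $\theta$ so that the right sides of (19) and (18) are at most $nN^{-2}$. Finally choose $q$ as in Step 2. Since $\|H\|$ is bounded, $\mathbb E\|H_{S_1S_2}\|\le\sqrt{t_2}+o(1)$.

Given their union $S_+\cap J$, the sets $S_1,S_2$ form a fair split. By (7), the restriction of $H$ to this union has norm above $\tau/2$ with probability at most $4\sqrt{t_2}/\tau+o(1)$. Since $t_2$ is arbitrary, (16) and Step 1 prove the lemma. ∎

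## APPENDIX III
## PROOF OF THEOREM 8

Fix $c\in(1,\sqrt2)$ with $4c^2\le4+\delta$, so that also $c\le1+\delta$. For each large $N$, we choose the construction according to which term attains $M$. In each construction $G$ is nonsingular w.h.p., so by (4) it suffices to find $i$ with $y_i\ell_i>1$.

### A. The Case $M=Nh^2$

Take $\eta\equiv h$. Certain inputs, called special, have total probability $\beta/N$, where $\beta\to\infty$ slowly. W.h.p. at most $2\beta$ special examples occur, and one of them is positive. By Chebyshev's inequality, it suffices to show, uniformly over special $i$, that

$$u_i^T\eta\ge c-o(1),\qquad\beta\|u_i\|^2\to0.\tag{20}$$

For (a), put $\varepsilon=4c^2/M$ and require $\beta\varepsilon\to0$. Let the inputs be uniform on $[0,1]$, and put

$$K(x,x')=\psi(x)\psi(x')+(1-\psi(x)^2)\,1\{x=x'\}.\tag{21}$$

Here $\psi=\sqrt\varepsilon$ on the special inputs and $\psi=N^{-1/2}\le\sqrt\varepsilon$ elsewhere. On the indices $j\ne i$, let $\Delta=\operatorname{diag}(1-\psi(x_j)^2)$. Then

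$$u_i=\frac{\sqrt\varepsilon\,\Delta^{-1}\psi}{1+\psi^T\Delta^{-1}\psi},\qquad\psi^T\Delta^{-1}\psi\to1.$$

Thus $u_i^T\eta\ge(1-o(1))h\sqrt{N\varepsilon}/2$ and $\|u_i\|^2=O(\varepsilon)$, which gives (20).

For (b), put $\varepsilon=c/(Nh)$, so that $N\varepsilon^2\to0$. Choose an integer $m\to\infty$ with $mN\varepsilon^2\to0$, and require $\beta^2/m\to0$. A special feature vector is uniform among orthonormal vectors $e_1,\dots,e_m$. Any other feature vector is

$$\varepsilon(e_1+\dots+e_m)+\sqrt{1-m\varepsilon^2}\,e',$$

where $e'$ is uniform among $N^3$ further orthonormal vectors.

W.h.p. no feature vector repeats. The off-diagonal entries of $G$ are then $0$, $\varepsilon$, or $m\varepsilon^2\le\varepsilon$, and

$$\|G-I\|\le mN\varepsilon^2+\varepsilon\sqrt{2\beta N}\to0.$$

Hence $\|u_i-k_i\|=o(\varepsilon\sqrt N)$ and $u_i^T\eta=(1+o(1))Nh\varepsilon$ for special $i$. This gives (20).

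### B. The Case $M=2L$

Take $\eta\equiv0$. By Stirling's formula, a sum $S_n$ of $n$ fair signs satisfies

$$\Pr\{S_n\ge z\sqrt n\}=e^{-(1+o(1))z^2/2}\qquad(z\to\infty,\ z=o(\sqrt n)).\tag{22}$$

For (a), put $\varepsilon=2c^2/L$. Divide $[0,1]$ into $D=\lfloor N/L^4\rfloor$ equal blocks, and put $n=N/D$. The kernel is zero between blocks and is given by (21) within each block. We take $\psi=\sqrt\varepsilon$ on a special subset of measure $1/N$ in each block, and $\psi=n^{-1/2}$ elsewhere.

W.h.p. every block contains $(1+o(1))n$ examples. The number of blocks with exactly one special example has mean $(1+o(1))D/e$. Changing one input changes this number by at most two, so it exceeds $D/4$ w.h.p.

For the special example in such a block, $y_i\ell_i$ equals $(1/2+o(1))\sqrt{\varepsilon/n}$ times a sum of $(1+o(1))n$ fair signs. By (22), it exceeds one with probability $N^{-1/c^2+o(1)}$. Given the inputs, the blocks are independent, so this happens in some block w.h.p.

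For (b), put $\varepsilon=c/\sqrt{2NL}$, and let $d$ be the largest power of four not exceeding $\varepsilon^{-2}$. There are $d/2+1$ orthonormal bases of $\mathbb R^d$ such that vectors from different bases have inner product $\pm d^{-1/2}$ [16]. Let $x=(v,\omega)$, where $v$ is uniform on their union and $\omega$ is independent and uniform on $[0,1]$. Put

$$K(x,x')=\varepsilon\sqrt d\,\langle v,v'\rangle+(1-\varepsilon\sqrt d)\,1\{\omega=\omega'\}.$$

Since $\Pr\{v=v'\}\le2/d^2=o(N^{-2})$, w.h.p. all off-diagonal entries are $0$ or $\pm\varepsilon$. Lemma 7 then gives $G\succeq I/2$ w.h.p. Moreover,

$$\mathbb E[K(x,X)K(X,x')]=\varepsilon^2\langle v,v'\rangle.\tag{23}$$

Let $J$ consist of the first $\lfloor N/L^2\rfloor$ indices. For $i\in J$, let $b_i$ be $k_i$ with its entries in $J$ set to zero. Excluding coincidences of the vectors $v$ changes (23) by $O(d^{-2})=o(\varepsilon^2)$. Hoeffding's inequality therefore gives, w.h.p. and uniformly in $i,j\in J$,

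$$b_i^Tb_j=N\varepsilon^2\big(1\{i=j\}+o(1)\big).\tag{24}$$

Expanding the square and using (23), we also get

$$\mathbb E\|(G_{-i}-I)k_i\|^2\le N^2\varepsilon^4(1+N/d)=O(L^{-2}).$$

Now $u_i-k_i=-G_{-i}^{-1}(G_{-i}-I)k_i$ and $\|k_i-b_i\|^2=O(L^{-3})$. By Markov's inequality, w.h.p. a set $J'$ containing at least half of $J$ satisfies $\|u_i-b_i\|^2\le L^{-3/2}$. Fix inputs with all these properties. By (5), $\max_{i\in J'}|\ell_i-b_i^Ty|\to0$ in probability.

Condition on the labels in $J$, put $F=\max_{i\in J'}y_ib_i^Ty$, and fix $1<t'<t<c$. By (22) and (24), each event $\{y_ib_i^Ty\ge t\}$ has probability $N^{-t^2/c^2+o(1)}$. Applying (5) to the sum of two of the linear forms bounds each pairwise intersection by $N^{-2t^2/c^2+o(1)}$. The second-moment inequality thus gives $\Pr\{F\ge t\}\ge N^{-o(1)}$.

As a function of the remaining labels, $F$ is convex and $\varepsilon\sqrt N$-Lipschitz. Talagrand's convex distance inequality [17] gives

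$$\Pr\{F\le t'\}\Pr\{F\ge t\}\le\exp\Big(-\frac{(t-t')^2}{16N\varepsilon^2}\Big)=N^{-(t-t')^2/(8c^2)}.$$

Hence $F>t'$ w.h.p., and so some $y_i\ell_i$ exceeds one. ∎

## REFERENCES

[1] K. Ikeda, "Effects of kernel function on Nu support vector machines in extreme cases," *IEEE Trans. Neural Netw.*, vol. 17, no. 1, 2006.

[2] B. Schölkopf, A. J. Smola, R. C. Williamson, and P. L. Bartlett, "New support vector algorithms," *Neural Comput.*, vol. 12, 2000.

[3] S. Frei, G. Vardi, P. L. Bartlett, and N. Srebro, "Benign overfitting in linear classifiers and leaky ReLU networks from KKT conditions for margin maximization," arXiv:2303.01462.

[4] J. A. Tropp, "Greed is good: Algorithmic results for sparse approximation," *IEEE Trans. Inf. Theory*, vol. 50, 2004.

[5] V. Muthukumar, A. Narang, V. Subramanian, M. Belkin, D. Hsu, and A. Sahai, "Classification vs regression in overparameterized regimes: Does the loss function matter?" arXiv:2005.08054.

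[6] D. Hsu, V. Muthukumar, and J. Xu, "On the proliferation of support vectors in high dimensions," arXiv:2009.10670.

[7] N. Ardeshir, C. Sanford, and D. Hsu, "Support vector machines and linear regression coincide with very high-dimensional features," arXiv:2105.14084.

[8] C. Kaushik, A. D. McRae, M. A. Davenport, and V. Muthukumar, "New equivalences between interpolation and SVMs: Kernels and structured features," arXiv:2305.02304.

[9] S. Mei, T. Misiakiewicz, and A. Montanari, "Generalization error of random features and kernel methods: Hypercontractivity and kernel matrix concentration," arXiv:2101.10588.

[10] V. M. Sidelnikov, "New bounds for densest packing of spheres in n-dimensional Euclidean space," *Math. USSR-Sb.*, vol. 24, 1974.

[11] J. A. Tropp, "On the conditioning of random subdictionaries," *Appl. Comput. Harmon. Anal.*, vol. 25, 2008.

[12] R. Vershynin, "Introduction to the non-asymptotic analysis of random matrices," arXiv:1011.3027.

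[13] C. Kaushik, J. Romberg, and V. Muthukumar, "A general technique for approximating high-dimensional empirical kernel matrices," arXiv:2511.03892.

[14] J. A. Tropp, "An introduction to matrix concentration inequalities," *Found. Trends Mach. Learn.*, vol. 8, 2015.

[15] B. Laurent and P. Massart, "Adaptive estimation of a quadratic functional by model selection," *Ann. Statist.*, vol. 28, 2000.

[16] P. J. Cameron and J. J. Seidel, "Quadratic forms over GF(2)," *Indag. Math.*, vol. 35, 1973.

[17] M. Talagrand, "Concentration of measure and isoperimetric inequalities in product spaces," *Publ. Math. IHÉS*, vol. 81, 1995.
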